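\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rT}{\rho_{\mathrm{T}}}
\newcommand{\rS}{\rho_{\mathrm{S}}}
\newcommand{\ylo}{\underline{y}}
\newcommand{\yhi}{\overline{y}}

\title{A Short Proof of the Sharp Bounds on\\ Continuous Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sharp bounds of \citet{zhang2026} on the conditional average potential outcome (CAPO) and the conditional average treatment effect (CATE) of a confounded continuous treatment. They assume a bounded outcome, smooth treatment response, and smooth treatment selection. The two bounds were shown to be sharp by separate constructions, the second through a six-case verification followed by a Lipschitz extension. We give one short proof of both, in the same generality. We write down two counterfactual mean functions, each a maximum or minimum of two terms, and show that the segment between them sweeps out both intervals at once. A causal model with these means is obtained by using the observed record as the latent variable. The proof also shows that a single model attains the CATE bound against every baseline treatment.
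\end{abstract}

\section{Introduction}
Observational data show what happened to each unit under the treatment it received. When a hidden variable drives both treatment and outcome, many causal models fit those data, and they disagree about the effect of an intervention \citep{pearl2000}. One can then only bound the effect \citep{manski1990}. A bound is \emph{sharp} if every value it allows occurs in some model that fits the data and the assumptions, so a proof of sharpness has to produce models. The next example shows how we produce them.

\begin{example}\label{ex:table}
We borrow a three-point instance from \citet{zhang2026}. The treatment is uniform on $\{0,1,2\}$ and outcomes lie in $[-2,2]$. Arrange the means $g(x,x')=\E[Y_x\mid X=x']$ in a table with rows $x$ and columns $x'$, so that $\E[Y_x]$ is the average of row $x$. The data give the diagonal $(0,-1,0)$, and we assume that neighbors in a row or column differ by at most $1$. The smallest and largest such tables are $L$ and $U$ below:
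\[
L=\begin{pmatrix}0&-1&-2\\-1&-1&-1\\-2&-1&0\end{pmatrix},\qquad
U=\begin{pmatrix}0&0&1\\0&-1&0\\1&0&0\end{pmatrix},\qquad
g^{+}=\begin{pmatrix}0&-1&-2\\0&-1&-1\\1&0&0\end{pmatrix}.
\]
Neither maximizes the effect $\E[Y_2-Y_1]$, for which they give $0$ and $2/3$. Instead, start from the last row of $U$ and move upward, lowering each entry by $1$ per step but never going below $L$. The result is $g^{+}$. It is trapped between $L$ and $U$, so it has the right diagonal. It gives $\E[Y_2]=1/3$, $\E[Y_2-Y_1]=1$, and $\E[Y_2-Y_0]=4/3$, and each of these is the largest possible value. $\hfill\blacksquare$
\end{example}

Three lines of work bear on this construction. \emph{Smoothness bounds} on counterfactual means were developed by \citet{kim2018}, who introduced smooth treatment response (STR) and smooth treatment selection (STS). \citet[Thms.~10 and~11]{zhang2026} found the sharp bounds on the conditional average potential outcome (CAPO) and the conditional average treatment effect (CATE) when both conditions hold. \emph{Lipschitz envelopes} such as $L$ and $U$ go back to \citet{mcshane1934} and \citet{whitney1934}; we handle them as \citet{gutev2020} does. \emph{Completion arguments} prove sharpness by keeping each observed outcome and filling in the missing ones \citep{manski1990,manski1997,honavar2026}. App.~\ref{app:related} says what we take from each.

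We give a simpler proof of Zhang's sharpness theorems. The bounds themselves are unchanged, and the proof differs in three places. (1) \emph{One construction for both targets.} The function $g^{+}$ and its mirror image $g^{-}$ attain the endpoints for the CAPO and the CATE together (Thm.~\ref{thm:sharp}). This removes the longest part of the original argument, in which a partial function is defined, checked in six cases, and extended. (2) \emph{A direct realization.} Taking the observed record as the latent variable removes the conditional quantile functions and the auxiliary noise (Lem.~\ref{lem:real}). (3) \emph{One identity for STS.} The bounds are also asserted under structural assumptions, and there a centering identity replaces the total variation estimate for latent posteriors (Prop.~\ref{prop:struct}). App.~\ref{app:proofs} has the complete proofs, which invoke no result of the works above.

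\medskip\noindent\textbf{Notations.}
Capital letters $X,Y,Z,W$ are random variables or vectors, and lowercase letters are their values. The symbols $\vee$ and $\wedge$ denote pointwise maximum and minimum. For a pseudometric $\rho$, a function $\varphi$ is $\rho$-Lipschitz if $|\varphi(a)-\varphi(b)|\le\rho(a,b)$ for all $a,b$.

\section{Smoothness Conditions for Partial Identification}\label{sec:setup}
The setting is that of \citet{zhang2026}. A structural causal model (SCM) generates covariates, a treatment, and an outcome by
\[
Z\gets f_Z(W),\qquad X\gets f_X(Z,W,\varepsilon_X),\qquad Y\gets f_Y(X,Z,W,\varepsilon_Y),
\]
where the confounder $W$ and the noises $\varepsilon_X,\varepsilon_Y$ are independent and unobserved. Treatments lie in a Borel set $\X\subseteq\R^n$ and covariates in a Borel subset of $\R^l$. The potential outcome at $x\in\X$ is $Y_x\triangleq f_Y(x,Z,W,\varepsilon_Y)$. The CAPO is $\tau(x,z)\triangleq\E[Y_x\mid z]$, and the CATE is $\tau(x_1,z)-\tau(x_0,z)$.

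We are given the law $P$ of $(Z,X,Y)$, under which $Y$ lies in a compact interval $\Y=[\ylo,\yhi]$. Let $S_z\subseteq\X$ be the support of $P(X\mid z)$, and let $\mu(s,z)\triangleq\E[Y\mid X=s,z]$ be the regression. The \emph{effect of treatment on the treated} (ETT) of an SCM is the function $g_z(x,x')\triangleq\E[Y_x\mid X=x',z]$ on $\X\times S_z$.

Fix continuous pseudometrics $\rT$ on $\X$ and $\rS$ on $S_z$. These \emph{costs} may depend on $z$. We call a function $g:\X\times S_z\to\R$ \emph{smooth} if it satisfies the following two conditions.
\begin{itemize}[leftmargin=4em,itemsep=1pt]
\item[(STR)] For each $x'\in S_z$, the function $g(\cdot,x')$ is $\rT$-Lipschitz.
\item[(STS)] For each $x\in\X$, the function $g(x,\cdot)$ is $\rS$-Lipschitz.
\end{itemize}
An SCM is \emph{compatible} if it induces $P$, its outcome mechanism $f_Y$ takes values in $\Y$, and its ETT functions are smooth. The \emph{identified set} of a quantity is the set of its values over compatible SCMs. In such a model, $Y=Y_X$ and the tower property give
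\begin{equation}\label{eq:basic}
g_z(s,s)=\mu(s,z),\qquad \tau(x,z)=\E[g_z(x,X')\mid z],\qquad\text{where } X'\sim P(X\mid z).
\end{equation}

We keep the measure-theoretic conventions of \citet[App.~B]{zhang2026}. Null sets of covariate values are ignored, conditional means come from regular conditional laws, and the functions of $(z,x,x')$ that we integrate are taken to be jointly measurable. We use a $\Y$-valued version of $\mu(\cdot,z)$, namely the continuous one when it exists. That version is unique on $S_z$, so the diagonal of a smooth ETT equals it at every point. We choose $P(Y\mid s,z)$ to have mean $\mu(s,z)$ at every $s\in S_z$, changing it to a point mass on a null set if necessary. Nothing below changes if $S_z$ is replaced by a Borel subset of full mass.

\subsection{Smoothness from Structural Assumptions}
\citet{zhang2026} also states the bounds under assumptions on the mechanisms. Write $h_w(x,z)\triangleq\E[f_Y(x,z,w,\varepsilon_Y)]$, and suppose that the following hold for all $w$, $z$, and $a,b\in\X$.
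\begin{enumerate}[label=(A\arabic*),leftmargin=4em,itemsep=1pt]
\item\label{a1} (\emph{Range.}) The mechanism $f_Y$ takes values in $\Y$.
\item\label{a2} (\emph{Response.}) $|h_w(a,z)-h_w(b,z)|\le L_Y\|a-b\|$.
\item\label{a3} (\emph{Assignment.}) The treatment has a conditional density with $|p(a\mid z,w)-p(b\mid z,w)|\le L_X\|a-b\|$.
\end{enumerate}
Let $p(a\mid z)=\E[p(a\mid z,W)\mid z]$. On the full-mass set $S_z^{+}\triangleq\{a\in S_z:p(a\mid z)>0\}$, put
\[
\kappa_z(a,b)\triangleq\frac{L_X(\yhi-\ylo)\|a-b\|}{p(a\mid z)\vee p(b\mid z)},\qquad
\kappa_z^{*}(a,b)\triangleq\inf\sum_{i<k}\kappa_z(a_i,a_{i+1}),
\]
where the infimum runs over finite sequences $a=a_0,\dots,a_k=b$ in $S_z^{+}$.

\begin{restatable}{proposition}{propstruct}\label{prop:struct}
Under \ref{a1}--\ref{a3}, $\kappa_z^{*}$ is a continuous pseudometric, and the ETT is smooth on $\X\times S_z^{+}$ for the costs $\rT(a,b)=L_Y\|a-b\|$ and $\rS=\kappa_z^{*}$.
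\end{restatable}
This is \citet[Prop.~2]{zhang2026}. The sharpness proof does not use it. We reprove it so that validity under \ref{a1}--\ref{a3} is covered as well.

\section{Envelope Bounds on Treatment Responses}\label{sec:env}
Following \citet{zhang2026}, we say that $g:\X\times S_z\to\R$ is \emph{admissible} if it is smooth, takes values in $\Y$, and satisfies $g(s,s)=\mu(s,z)$ for all $s\in S_z$. With $c_s(x,x')\triangleq\rT(x,s)+\rS(x',s)$, Zhang's envelopes are
\begin{equation}\label{eq:env}
L_z\triangleq\ylo\vee\sup_{s\in S_z}\bigl[\mu(s,z)-c_s\bigr],\qquad
U_z\triangleq\yhi\wedge\inf_{s\in S_z}\bigl[\mu(s,z)+c_s\bigr],
\end{equation}
and the testable condition on the regression is
\begin{equation}\label{eq:test}
|\mu(s,z)-\mu(t,z)|\le\rT(s,t)+\rS(s,t)\qquad\text{for all } s,t\in S_z.
\end{equation}

\begin{restatable}[Sandwich]{lemma}{lemsandwich}\label{lem:sandwich}
Fix a covariate value $z$.
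\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item A smooth function $g$ is admissible if and only if $L_z\le g\le U_z$.
\item An admissible function exists if and only if Eq.~\ref{eq:test} holds. In that case $L_z\le U_z$, and both are admissible.
\end{enumerate}
\end{restatable}
The ``only if'' half of (a) makes the bounds valid. The ``if'' half is what shortens the sharpness proof. A formula built from smooth pieces by maxima, minima, and averages is smooth, so it is admissible as soon as it stays between the envelopes.

\section{Sharpness Analysis}\label{sec:sharp}
The next lemma reduces the question about causal models to one about admissible functions.

\begin{restatable}[Realization]{lemma}{lemreal}\label{lem:real}
A jointly measurable family $(g_z)$ is the ETT of a compatible SCM if and only if $g_z$ is admissible for almost every $z$.
\end{restatable}
In the model we build, each unit has its recorded outcome at its recorded treatment, and the outcome prescribed by $g_z$ at every other treatment.

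\subsection{Sharp Identified Sets for the CAPO and the CATE}
For treatments $x_1,x_0\in\X$, write $r\triangleq\rT(x_1,x_0)$, $L_j\triangleq L_z(x_j,X')$, and $U_j\triangleq U_z(x_j,X')$, where $X'\sim P(X\mid z)$.

\begin{restatable}{theorem}{thmsharp}\label{thm:sharp}
A compatible SCM exists if and only if Eq.~\ref{eq:test} holds for almost every $z$. In that case the following hold for all $x_1,x_0\in\X$, whether or not they belong to $S_z$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item (\emph{Envelopes}) $L_z$ and $U_z$ are admissible.
\item (\emph{CAPO}) The identified set of $\tau(x_1,z)$ is $\bigl[\,\E[L_1\mid z],\ \E[U_1\mid z]\,\bigr]$.
\item (\emph{CATE}) The identified set of $\tau(x_1,z)-\tau(x_0,z)$ is
\[
\Bigl[\,-\E\bigl[(U_0-L_1)\wedge r\bigm| z\bigr],\ \ \E\bigl[(U_1-L_0)\wedge r\bigm| z\bigr]\,\Bigr].
\]
\end{enumerate}
\end{restatable}
The first sentence together with (a) and (b) gives Thm.~10 of \citet{zhang2026}, including its refutation clause, and (c) is Thm.~11(b) there. By Prop.~\ref{prop:struct}, a model that induces $P$ and satisfies \ref{a1}--\ref{a3} is compatible for the costs of that proposition. Its CAPO and CATE therefore lie in these intervals, which gives Thm.~11(a). As in the original, sharpness is over the class defined by (STR) and (STS), and is not claimed over the smaller class \ref{a1}--\ref{a3}.

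The proof rests on the two functions
\begin{equation}\label{eq:witness}
\begin{aligned}
g^{+}_z(x,x')&\triangleq L_z(x,x')\vee\bigl[U_z(x_1,x')-\rT(x,x_1)\bigr],\\
g^{-}_z(x,x')&\triangleq U_z(x,x')\wedge\bigl[L_z(x_1,x')+\rT(x,x_1)\bigr].
\end{aligned}
\end{equation}
As in Ex.~\ref{ex:table}, $g_z^{+}$ touches the upper envelope at $x=x_1$ and descends as fast as (STR) permits until it meets the lower envelope. The amount subtracted does not depend on $x'$, so the descent preserves (STS). The function $g_z^{-}$ does the reverse. Neither formula mentions $x_0$, which gives slightly more than the theorem asks.

\begin{restatable}{corollary}{corsimul}\label{cor:simul}
Suppose a compatible SCM exists, and fix $x_1\in\X$. One compatible SCM attains the upper endpoint in Thm.~\ref{thm:sharp}(b) and, for all $x_0\in\X$ simultaneously, the upper endpoint in Thm.~\ref{thm:sharp}(c). The same is true of the lower endpoints.
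\end{restatable}

\section{Conclusions}
The sharp CAPO and CATE bounds of \citet{zhang2026} follow from one construction. Admissible functions are the smooth functions between two envelopes, and each is the ETT of a model whose latent variable is the observed record. The segment from $g^{-}$ to $g^{+}$ stays between the envelopes and covers both intervals. The argument allows covariates, vector treatments, general costs, and queries outside the support, and its only geometric ingredient is the triangle inequality.

\appendix

\section{Related Work}\label{app:related}
Here we record where each ingredient comes from and compare our proof with the original.

\medskip\noindent\textbf{Lipschitz envelopes.}
Eq.~\ref{eq:env} is a truncated form of the formulas of \citet{mcshane1934} and \citet{whitney1934}, and the content of Lem.~\ref{lem:sandwich} is classical. Its proof first orders the two envelopes and then squeezes them together on the set where values are prescribed. We take this from \citet[Thm.~2.3 and Rem.~2.4]{gutev2020}, who traces the extremality of the envelopes to \citet{czipszer1955}. Cutting a Lipschitz function off at an envelope is likewise a standard device. \citet{khan2024} use such envelopes for off-policy evaluation without overlap.

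\medskip\noindent\textbf{Completing the missing outcomes.}
Lem.~\ref{lem:real} is the completion argument of \citet{manski1990,manski1997}, written as an SCM. \citet[Thm.~4.2]{honavar2026} use completion to prove a capped contrast bound of the same shape as Thm.~\ref{thm:sharp}(c). Their model has a scalar dose, a Lipschitz response curve for each unit, and unrestricted selection. They interpolate linearly through three doses, one unit at a time. That argument does not address (STS), which ties together units with different received treatments.

\medskip\noindent\textbf{Stability of posteriors.}
Prop.~\ref{prop:struct} is an instance of the Lipschitz dependence of a posterior mean on the likelihood \citep{dolera2019,sprungk2019}. The centering step in our proof is an elementary way to compare two weighted averages, and we claim no novelty for it in itself.

\medskip\noindent\textbf{Sharp bounds under STR and STS.}
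\citet[Supplement, Lem.~A.1]{kim2018} prove sharpness under STR alone with explicit cones centered at the received treatment. The only earlier proof of Thm.~\ref{thm:sharp} that we know is in \citet[App.~B]{zhang2026}. We retain its plan of realizing admissible functions and filling intervals by convexity. The steps compare as follows.
\begin{center}\small
\begin{tabular}{p{0.14\linewidth}p{0.46\linewidth}p{0.29\linewidth}}
\toprule
Step & \citet{zhang2026} & This paper\\
\midrule
Envelopes & Product-metric lemma, validity, and attainment (Lem.~13, Thms.~6 and~10(a)) & One sandwich (Lem.~\ref{lem:sandwich})\\[3pt]
Realization & Jointly measurable conditional quantiles and independent uniform noise (Lem.~16) & The record itself (Lem.~\ref{lem:real})\\[3pt]
CAPO & Mixtures of the envelopes (Thm.~10(b)) & Mixtures of $g^{+}$ and $g^{-}$\\[3pt]
CATE & A partial function on two slices and the diagonal, two shift inequalities, six Lipschitz cases, agreement on overlaps, and a second McShane extension (Thm.~11(b)) & The same mixtures\\[3pt]
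Deriving STS & A total variation estimate, then its transfer to means (Lem.~1, Prop.~2) & One identity (Eq.~\ref{eq:center})\\
\bottomrule
\end{tabular}
\end{center}
For the CAPO alone, the saving is confined to the first two rows; the largest saving is in the fourth. The values $U_1$ and $L_0\vee(U_1-r)$ that $g^{+}$ takes at $x_1$ and $x_0$ are the ones Zhang prescribes on the two slices. Our observation is that the second expression, read as a function of $x_0$, is already admissible on the whole domain. Nothing then remains to be glued or extended.

\section{Proofs}\label{app:proofs}
App.~\ref{app:struct} treats the structural assumptions. Apps.~\ref{app:env} and~\ref{app:sharp} do not depend on it, and together they form the whole proof of Thm.~\ref{thm:sharp}. When $z$ is fixed, we drop it from $S,\mu,g,L,U,\kappa$.

\subsection{Structural assumptions}\label{app:struct}
\propstruct*
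\begin{proof}[Proof of Prop.~\ref{prop:struct}]
Let $q=P(W\mid z)$, $p_w(a)=p(a\mid z,w)$, and $p(a)=p(a\mid z)$. Since $\varepsilon_Y$ is independent of $(W,Z,X)$, Bayes' rule gives
\[
p(a)\,g(x,a)=\int h_w(x,z)\,p_w(a)\,dq(w),\qquad a\in S^{+}.
\]
Thus $g(\cdot,a)$ is a weighted average of the functions $h_w(\cdot,z)$. It takes values in $\Y$ by \ref{a1} and satisfies (STR) by \ref{a2}.

For $b\in S^{+}$, the same formula says that $\int[h_w(x,z)-g(x,b)]\,p_w(b)\,dq(w)=0$. Hence
\begin{equation}\label{eq:center}
p(a)\bigl[g(x,a)-g(x,b)\bigr]=\int\bigl[h_w(x,z)-g(x,b)\bigr]\bigl[p_w(a)-p_w(b)\bigr]\,dq(w).
\end{equation}
By \ref{a1} and \ref{a3}, the integrand is at most $(\yhi-\ylo)L_X\|a-b\|$ in absolute value. Labeling the points so that $p(a)\ge p(b)$ gives $|g(x,a)-g(x,b)|\le\kappa(a,b)$. Summing along a sequence and taking the infimum gives (STS) for $\kappa^{*}$.

Sequences can be reversed and concatenated, so $\kappa^{*}$ is a pseudometric. It is continuous by its triangle inequality, because $\kappa^{*}(a,b)\le\kappa(a,b)\to0$ as $b\to a$.
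\end{proof}

\subsection{Envelope bounds}\label{app:env}
We recognize smooth functions by two rules.
\begin{enumerate}[label=(R\arabic*),leftmargin=4em,itemsep=1pt]
\item\label{r1} If $\varphi$ is $\rT$-Lipschitz and $\psi$ is $\rS$-Lipschitz, then $\varphi(x)+\psi(x')$ is smooth, directly from the definition. By the triangle inequality, this covers the functions $\mu(s)\pm c_s$ as well as constants.
\item\label{r2} Convex combinations of smooth functions are smooth, and so are finite-valued infima and suprema. Indeed, smoothness is a list of inequalities $g(v)\le g(v')+c$ with $v,v'\in\X\times S$ and $c$ independent of $g$, and these operations preserve each one.
\end{enumerate}

\lemsandwich*
\begin{proof}[Proof of Lem.~\ref{lem:sandwich}]
(a) If $g$ is admissible, then for every $s\in S$,
\begin{equation}\label{eq:twostep}
|g(x,x')-\mu(s)|\le|g(x,x')-g(s,x')|+|g(s,x')-g(s,s)|\le c_s(x,x').
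\end{equation}
Together with $\ylo\le g\le\yhi$, this gives $L\le g\le U$. Conversely, if $L\le g\le U$, then $\ylo\le g\le\yhi$, and $c_s(s,s)=0$ gives
\[
\mu(s)\le L(s,s)\le g(s,s)\le U(s,s)\le\mu(s).
\]

(b) If $g$ is admissible, Eq.~\ref{eq:twostep} at $x=x'=t$ is Eq.~\ref{eq:test}. Conversely, Eq.~\ref{eq:test} and the triangle inequality give $\mu(t)-\mu(s)\le c_t+c_s$, that is, $\mu(t)-c_t\le\mu(s)+c_s$. Also $\mu(t)-c_t\le\yhi$ and $\ylo\le\mu(s)+c_s$. Hence $\ylo\le L\le U\le\yhi$. Both envelopes are smooth by \ref{r1} and \ref{r2}, so both are admissible by (a).
\end{proof}

\subsection{Sharpness analysis}\label{app:sharp}
\lemreal*
\begin{proof}[Proof of Lem.~\ref{lem:real}]
The ETT of a compatible SCM is smooth and $\Y$-valued, and it has diagonal $\mu$ by Eq.~\ref{eq:basic}. Conversely, let $(g_z)$ be admissible. Take $W=(\tilde Z,\tilde X,\tilde Y)\sim P$ and constant noises, and set $Z\gets\tilde Z$, $X\gets\tilde X$, and
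\[
f_Y(x,z,W,\varepsilon_Y)\triangleq
\begin{cases}
\tilde Y, & x=\tilde X,\\
g_{\tilde Z}(x,\tilde X), & x\ne\tilde X.
\end{cases}
\]
After removing a null set from the domain of $W$, this mechanism is everywhere defined and $\Y$-valued. The model induces $P$ because $(Z,X,Y)=W$. Given $X=x'$ and $Z=z$, the outcome $Y_x$ equals $g_z(x,x')$ if $x\ne x'$, and has mean $\mu(x',z)=g_z(x',x')$ if $x=x'$. So its ETT is $g_z$, and it is compatible.
\end{proof}

\thmsharp*
\begin{proof}[Proof of Thm.~\ref{thm:sharp}]
The first assertion and (a) follow from Lem.~\ref{lem:sandwich}(b) and Lem.~\ref{lem:real}; for existence, realize the family $(U_z)$.

We prove (b) and (c) together. For a function $g$, write $g_j\triangleq g(x_j,X')$. If $g$ is admissible, then $L\le g\le U$, and $|g_1-g_0|\le r$ by (STR). Therefore
\begin{equation}\label{eq:pointwise}
L_1\le g_1\le U_1,\qquad -\bigl[(U_0-L_1)\wedge r\bigr]\le g_1-g_0\le(U_1-L_0)\wedge r.
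\end{equation}
Taking expectations and using Eq.~\ref{eq:basic} places both identified sets inside the stated intervals.

Now consider $g^{+}$ and $g^{-}$ from Eq.~\ref{eq:witness}. They are smooth by \ref{r1} and \ref{r2}, since $U(x_1,\cdot)$ and $L(x_1,\cdot)$ are $\rS$-Lipschitz. They lie between $L$ and $U$, since $L\le U$ and (STR) for the envelopes gives
\[
U(x_1,x')-\rT(x,x_1)\le U(x,x'),\qquad L(x_1,x')+\rT(x,x_1)\ge L(x,x').
\]
Substituting $x=x_1$ and $x=x_0$ in Eq.~\ref{eq:witness}, we find
\[
g^{+}_1=U_1,\quad g^{+}_0=L_0\vee(U_1-r),\qquad\qquad
g^{-}_1=L_1,\quad g^{-}_0=U_0\wedge(L_1+r).
\]
So $g^{+}$ attains both upper bounds in Eq.~\ref{eq:pointwise}, and $g^{-}$ attains both lower bounds.

For $\lambda\in[0,1]$, the function $\lambda g_z^{+}+(1-\lambda)g_z^{-}$ is again smooth and between $L_z$ and $U_z$. It is jointly measurable because $L_z$, $U_z$, and $\rT$ are. By Lem.~\ref{lem:sandwich}(a) and Lem.~\ref{lem:real}, it is the ETT of a compatible SCM. By Eq.~\ref{eq:basic}, the CAPO and the CATE of this SCM are affine in $\lambda$. They equal the lower endpoints at $\lambda=0$ and the upper endpoints at $\lambda=1$, so they cover both intervals.
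\end{proof}

\corsimul*
\begin{proof}[Proof of Cor.~\ref{cor:simul}]
The models just constructed for $\lambda=1$ and $\lambda=0$ do not depend on $x_0$.
\end{proof}

\end{document}
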